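# The exact calmness modulus and the dimension of $H$-differentials of circular cone functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A real function $f$ induces a vector-valued function $f^{\mathcal L_\theta}$ through the spectral decomposition of the circular cone $\mathcal L_\theta\subset\mathbb R^n$, $n\ge3$. We compute the calmness modulus of $f^{\mathcal L_\theta}$ exactly and characterize its $H$-differentials, which answers two questions of Zhou, Chang and Chen. Both results are proved for spectral operators on a class of normal decomposition systems that includes the simple Euclidean Jordan algebras. We then determine the least Hausdorff dimension of an $H$-differential of $f^{\mathcal L_\theta}$ at a point $(x_1,0)$ of the axis. If $f$ is calm at $x_1$ and continuous near $x_1$, this dimension is $0$, $1$, $2$ or $n$, and we give a criterion and an optimal $H$-differential in each case. For $n\ge4$ continuity can be dropped, and the possible values are then exactly $\{0,1,2\}\cup[n-2,n]$. For locally Lipschitz $f$ two parameters always suffice, whereas the known formula can require $n$.

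**Keywords** Circular cone · Calmness modulus · $H$-differential · Spectral operator · Hausdorff dimension

**Mathematics Subject Classification** 26B05 · 26B35 · 28A78 · 49J52 · 90C33

## 1 Introduction

Much of the analysis of conic optimization rests on mappings that apply a scalar function to the spectral values of a point. For symmetric cones these are the Löwner operators of a Euclidean Jordan algebra [8]. The same construction is available for the circular cone
$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x\|\cos\theta\le x_1\},\qquad 0<\theta<\pi/2,$$
which is self-dual only for $\theta=45^\circ$. Put $s:=\sin\theta$ and $c:=\cos\theta$. For $w$ in the unit sphere $\mathbb S$ of $\mathbb R^{n-1}$, let
$$u^{(1)}(w):=(s^2,\,-sc\,w),\qquad u^{(2)}(w):=(c^2,\,sc\,w).$$
These two vectors are orthogonal and add up to $e:=(1,0)$. If $x_2=\|x_2\|w$, then $x=\lambda_1u^{(1)}(w)+\lambda_2u^{(2)}(w)$, where $\lambda_1=x_1-\|x_2\|\cot\theta$ and $\lambda_2=x_1+\|x_2\|\tan\theta$; see [17]. The circular cone function of $f:\mathbb R\to\mathbb R$ is
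$$f^{\mathcal L_\theta}(x):=f(\lambda_1)\,u^{(1)}(w)+f(\lambda_2)\,u^{(2)}(w).$$

Continuity, Lipschitz continuity, differentiability and semismoothness are known to pass between $f$ and $f^{\mathcal L_\theta}$; see [6] for $\theta=45^\circ$ and [5,18] in general. Zhou, Chang and Chen [16] added calmness and $H$-differentiability to this list. Their Theorem 3.1 gives lower and upper bounds for the calmness modulus of $f^{\mathcal L_\theta}$. On the axis the two bounds differ by a factor of at least $2\sqrt2$, which is unbounded in $\theta$. Their Theorem 4.1 constructs an $H$-differential of $f^{\mathcal L_\theta}$ and improves the second-order cone case of [4]. They close by asking for the exact modulus, and by asking which other $H$-differentials exist and how these are related.

We answer both questions for $n\ge3$. Theorem 3.2 shows that
$$\operatorname{cam}(f^{\mathcal L_\theta})(x)=\max\left\{\operatorname{cam}(f)(\lambda_1),\ \operatorname{cam}(f)(\lambda_2),\ \frac{|f(\lambda_2)-f(\lambda_1)|}{\lambda_2-\lambda_1}\right\},\tag{1}$$
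where the last term is omitted if $\lambda_1=\lambda_2$. Theorem 4.1 characterizes the $H$-differentials by a covering condition. Both results come from a formula for the tangent cone to the graph. That formula holds for spectral operators of any rank in the setting of Section 2, and it requires neither separability nor Lipschitz continuity.

Since $H$-differentials are not unique, one wants to know how small they can be. This is the subject of our main result, Theorem 5.1. Let $x=(x_1,0)$, and let $f$ be calm at $x_1$ and continuous near $x_1$. The $H$-differential of [16] has Hausdorff dimension at least $n-2$ unless $f$ is differentiable at $x_1$, and it has dimension $n$ if a one-sided derivative fails to exist. We prove that the least possible dimension is always $0$, $1$, $2$ or $n$, and we decide which value occurs from the difference quotient of $f$. For example, at $x=0$:

| $f(t)$ near $0$ | dimension in [16] | least dimension |
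|---|---|---|
| $\lvert t\rvert$ | $n-2$ | $1$ |
| $t\sin\log\lvert\log\lvert t\rvert\rvert$ | $n$ | $1$ |
| $t\sin\log\lvert t\rvert$ | $n$ | $2$ |
| $t\sin(1/t)$ | $n$ | $n$ |

For $n\ge4$ the theorem covers every $f$ that is calm at $x_1$. Theorem 5.2 solves the same problem among bounded $H$-differentials when $f$ is locally Lipschitz.

The closest work outside circular cones concerns matrices. Ding, Sun, Sun and Toh [7] transfer directional differentiability, Lipschitz continuity and semismoothness to nonseparable spectral operators. Carlsson [3] shows that in the Hermitian case the Lipschitz constant is preserved, and Theorem 3.1 is a pointwise counterpart of that result. Our general setting is a form of the normal decomposition systems of Lewis [11], for which subdifferentials of scalar spectral functions are computed in [2]. Splitting an equivariant map along and across a group orbit is a standard device [10]. We know of no earlier work on the least dimension of an $H$-differential.

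We finish with notation. Vector norms are Euclidean, and matrix norms are the induced ones. The coordinate vectors of $\mathbb R^n$ are $e_1=e,e_2,\dots,e_n$. We write $f[a,b]:=(f(b)-f(a))/(b-a)$. The symbols $\mathcal H^\gamma$ and $\dim$ denote Hausdorff outer measure and Hausdorff dimension. Unless stated otherwise, $n\ge3$.

## 2 Preliminaries

We first recall calmness [15] and $H$-differentiability [9]. Let $F$ map a convex subset $\Omega$ of a Euclidean space into a Euclidean space, and let $\bar x\in\Omega$. Limits are taken within $\Omega$, which is assumed not to be a single point.

**Definition 2.1** The calmness modulus of $F$ at $\bar x$ is
$$\operatorname{cam}(F)(\bar x):=\limsup_{x\to\bar x,\ x\ne\bar x}\frac{\|F(x)-F(\bar x)\|}{\|x-\bar x\|},$$
and $F$ is *calm* at $\bar x$ if it is finite.

**Definition 2.2** A nonempty set $T$ of linear maps is an *$H$-differential* of $F$ at $\bar x$ if every sequence $x^j\to\bar x$ has a subsequence along which, for some $A\in T$,
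$$F(x^j)-F(\bar x)-A(x^j-\bar x)=o(\|x^j-\bar x\|).$$
If such a set exists, $F$ is *$H$-differentiable* at $\bar x$.

Let $\Gamma_F(\bar x)$ be the tangent cone to the graph of $F$. It is the closed cone of all limits
$$(d,v)=\lim_{j\to\infty} t_j^{-1}\big(x^j-\bar x,\ F(x^j)-F(\bar x)\big),\qquad t_j\downarrow0 .$$
The following facts are elementary; compare [9] and [16, Section 2].

**Lemma 2.1**

*(a) If $F$ is calm at $\bar x$, then $\|v\|\le\operatorname{cam}(F)(\bar x)\|d\|$ for all $(d,v)\in\Gamma_F(\bar x)$, with equality for some pair with $d\neq0$.*

*(b) A set $T$ is an $H$-differential of $F$ at $\bar x$ if and only if $F$ is calm at $\bar x$ and each $(d,v)\in\Gamma_F(\bar x)$ satisfies $v=Ad$ for some $A\in T$. In particular, calmness and $H$-differentiability are equivalent.*

*Proof* Suppose that $F$ is calm, and let $x^j\to\bar x$ with $x^j\ne\bar x$. For $t_j=\|x^j-\bar x\|$, a subsequence defines a pair $(d,v)\in\Gamma_F(\bar x)$ with $\|d\|=1$. A sequence realizing the upper limit gives the equality in (a), and the inequality is immediate. If $v=Ad$, the relation in Definition 2.2 holds along the subsequence. This proves sufficiency in (b).

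Conversely, that relation excludes sequences whose difference quotients tend to infinity. Dividing it by $t_j$ along a sequence that defines $(d,v)$ gives $v=Ad$. □

Next we introduce the general setting. Let $V$ be a Euclidean space, and let $K$ be a closed group of orthogonal maps of $V$ with Lie algebra $\mathfrak k$. Let $E\ne\{0\}$ be a subspace of $V$, and let
$$C=\{p\in E\mid\langle\nu_i,p\rangle\ge0,\ i=1,\dots,m\},\qquad \nu_i\in E\setminus\{0\},$$
be a cone with nonempty interior in $E$. We assume the following.

**(A1)** $V=KC$, and $\langle ky,z\rangle\le\langle y,z\rangle$ for all $k\in K$ and $y,z\in C$.

**(A2)** For each $i$ there are $X_i\in\mathfrak k$ and $z_i\ne0$ such that $X_iy=\langle\nu_i,y\rangle z_i$ for all $y\in E$.

Condition (A1) says that we have a normal decomposition system [11]. It implies
$$\|y-z\|\le\|ky-z\|\qquad(k\in K,\ y,z\in C).\tag{2}$$
Call $g:C\to E$ *admissible* if $\langle\nu_i,p\rangle=0$ implies $\langle\nu_i,g(p)\rangle=0$. For such $g$, put
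$$\mu(p):=\max\left\{\frac{|\langle\nu_i,g(p)\rangle|}{\langle\nu_i,p\rangle}\ \middle|\ \langle\nu_i,p\rangle>0\right\},\qquad\max\emptyset:=0 .$$

**Lemma 2.2** *If $g$ is admissible, then $\|kg(p)-g(p)\|\le\mu(p)\|kp-p\|$ for all $k\in K$ and $p\in C$.*

*Proof* The vectors $y=\mu(p)p+g(p)$ and $z=\mu(p)p-g(p)$ lie in $C$. By (A1),
$$\mu(p)^2\|kp-p\|^2-\|kg(p)-g(p)\|^2=\langle ky-y,kz-z\rangle=2\langle y,z\rangle-\langle ky,z\rangle-\langle kz,y\rangle\ge0. \qquad\square$$

By (2) and Lemma 2.2, the *spectral operator*
$$G(kp):=kg(p)\qquad(k\in K,\ p\in C)$$
is well defined on $V$. It commutes with $K$, so it is enough to study it at points of $C$.

**Example 2.1**

(i) Let $V=\mathbb R^n$ and let $K$ be the orthogonal group of the variable $x_2$. Fix $w_0\in\mathbb S$, and take $\nu_1=(0,w_0)$ and $E=\operatorname{span}\{e,\nu_1\}$. Then (A1) is the Cauchy–Schwarz inequality. As $n\ge3$, an infinitesimal rotation that moves $w_0$ gives (A2). Let $g$ be the restriction of $f^{\mathcal L_\theta}$ to $C$. Then $G=f^{\mathcal L_\theta}$, and
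$$\langle\nu_1,p\rangle=sc\,(\lambda_2-\lambda_1),\qquad\langle\nu_1,g(p)\rangle=sc\,(f(\lambda_2)-f(\lambda_1)).$$

(ii) Let $V$ be a simple Euclidean Jordan algebra with the trace inner product, and let $K$ be its automorphism group. For a Jordan frame $u_1,\dots,u_\ell$, take $E=\operatorname{span}\{u_i\}$ and $\nu_i=u_{i+1}-u_i$. Condition (A1) is proved in [12]. Choose $z\ne0$ in the Peirce space $V_{i,i+1}$ [8]. The commutator of the multiplications by $u_i$ and $z$ is a derivation, and it sends $\sum p_ju_j$ to $\frac14(p_{i+1}-p_i)z$. Hence (A2) holds. The map $g(\sum p_ju_j)=\sum f(p_j)u_j$ gives the Löwner operator $f^V$.

(iii) Products of systems satisfying (A1) and (A2) satisfy them too. This covers all Euclidean Jordan algebras.

## 3 Calmness

In this section we compute $\Gamma_G(p)$ and read off the calmness modulus from it. Fix an admissible $g$ and a point $p\in C$. Let $K_p$ be the stabilizer of $p$, and let $W_p:=\{Xp\mid X\in\mathfrak k\}$ be the tangent space at $p$ of the compact submanifold $Kp$.

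By Lemma 2.2, $K_p$ fixes $g(p)$. Hence $kp\mapsto kg(p)$ is a smooth map on $Kp\cong K/K_p$, whatever the regularity of $g$. Its differential at $p$ is
$$R_p:W_p\to V,\qquad R_p(Xp)=Xg(p).$$

**Proposition 3.1** *Assume (A1) and (A2). Then,*

*(a) $\|R_p\|=\mu(p)$;*

*(b) $W_p$ and $R_pW_p$ are orthogonal to $kE$ for every $k\in K_p$;*

*(c) $G$ is calm at $p$ if and only if $g$ is calm at $p$, and in that case*
$$\Gamma_G(p)=\{(\eta+k\xi,\ R_p\eta+k\zeta)\mid\eta\in W_p,\ k\in K_p,\ (\xi,\zeta)\in\Gamma_g(p)\}.\tag{3}$$

*Proof* (a) Apply Lemma 2.2 to $k=\exp(tX)$, divide by $t$ and let $t\downarrow0$. This gives $\|R_p\|\le\mu(p)$. If $\langle\nu_i,p\rangle>0$, then by (A2) the vector $z_i$ lies in $W_p$ and
$$R_pz_i=\frac{\langle\nu_i,g(p)\rangle}{\langle\nu_i,p\rangle}\,z_i .$$
So equality holds.

(b) For $y,z\in C$ and $X\in\mathfrak k$, the function $t\mapsto\langle\exp(tX)y,z\rangle$ is maximal at $t=0$. Thus $\langle Xy,z\rangle=0$, and this extends by linearity to $y,z\in E$. If $y\in\{p,g(p)\}$, $k\in K_p$ and $z\in E$, then $\langle Xy,kz\rangle=\langle k^{-1}Xk\,y,z\rangle=0$, because $k^{-1}Xk\in\mathfrak k$.

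(c) Since $g=G|_C$, calmness of $G$ implies that of $g$. Suppose that $g$ is calm at $p$. Let $y^j=k_jp^j\to p$, with $k_j\in K$ and $p^j\in C$. By (2),
$$\|p^j-p\|\le\|y^j-p\|,\qquad\text{and hence}\qquad\|k_jp-p\|\le2\|y^j-p\|.$$
Moreover,
$$\begin{aligned}y^j-p&=(k_jp-p)+k_j(p^j-p),\\ G(y^j)-G(p)&=(k_jg(p)-g(p))+k_j(g(p^j)-g(p)).\end{aligned}\tag{4}$$
Together with Lemma 2.2, these relations show that $G$ is calm at $p$.

Now let $y^j$ and $t_j$ define an element of $\Gamma_G(p)$. Along a subsequence,
$$k_j\to k\in K_p,\qquad \frac{k_jp-p}{t_j}\to\eta\in W_p,\qquad\frac{(p^j-p,\ g(p^j)-g(p))}{t_j}\to(\xi,\zeta)\in\Gamma_g(p).$$
By smoothness on the orbit, $(k_jg(p)-g(p))/t_j\to R_p\eta$. So (4) gives "$\subseteq$" in (3). For the reverse inclusion, write $\eta=Xp$, take $p^j$ and $t_j$ that define $(\xi,\zeta)$, and use (4) with $k_j=\exp(t_jX)k$. □

**Theorem 3.1** *Assume (A1) and (A2), and let $g$ be admissible. For every $p\in C$,*
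$$\operatorname{cam}(G)(p)=\max\{\operatorname{cam}(g)(p),\ \mu(p)\}.$$

*Proof* By Proposition 3.1(c), we may assume that $g$ is calm at $p$. By part (b), every pair in (3) satisfies
$$\|\eta+k\xi\|^2=\|\eta\|^2+\|\xi\|^2,\qquad\|R_p\eta+k\zeta\|^2=\|R_p\eta\|^2+\|\zeta\|^2 .$$
Lemma 2.1(a) and Proposition 3.1(a) now give "$\le$". The choices $\eta=0$ and $(\xi,\zeta)=(0,0)$ give "$\ge$". □

**Theorem 3.2** *Let $f:\mathbb R\to\mathbb R$ be arbitrary.*

*(a) Formula (1) holds at every $x\in\mathbb R^n$, $n\ge3$. In particular, $\operatorname{cam}(f^{\mathcal L_\theta})(x)=\operatorname{cam}(f)(x_1)$ when $x_2=0$.*

*(b) Let $x$ be an element of a simple Euclidean Jordan algebra $V$, with eigenvalues $\lambda_1\le\dots\le\lambda_\ell$. In the norm of the trace inner product, $\operatorname{cam}(f^V)(x)$ is the largest of the numbers $\operatorname{cam}(f)(\lambda_i)$ and the numbers $|f[\lambda_i,\lambda_{i+1}]|$ with $\lambda_i<\lambda_{i+1}$.*

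*Proof* In both cases $g$ applies $f$ to the coordinates $\lambda_i$ of $p$ in an orthogonal basis of $E$. Hence $\operatorname{cam}(g)(p)\le\max_i\operatorname{cam}(f)(\lambda_i)$.

For the reverse inequality, fix $i$ and add $t$ to all coordinates that equal $\lambda_i$. For small $|t|$ the new point lies in $C$, and the difference quotient of $g$ equals $|f[\lambda_i,\lambda_i+t]|$. It remains to apply Theorem 3.1, with $\mu(p)$ read off from Example 2.1. □

**Remark 3.1** Condition (A2) was used only to prove $\|R_p\|\ge\mu(p)$. Without it, Theorem 3.1 holds with $\|R_p\|$ in place of $\mu(p)$. For the circular cone with $n=2$ we have $W_p=\{0\}$, so (1) holds without its last term.

## 4 $H$-differentiability

We now describe the $H$-differentials of $G$ and relate them to those of $g$. Let $\Pi_E$ be the orthogonal projection onto $E$.

**Theorem 4.1** *Assume (A1) and (A2), and let $g$ be admissible. Then $G$ is $H$-differentiable at $p\in C$ if and only if $g$ is. In that case the following hold.*

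*(a) A set $T$ is an $H$-differential of $G$ at $p$ if and only if, for all $\eta\in W_p$, $k\in K_p$ and $(\xi,\zeta)\in\Gamma_g(p)$, some $A\in T$ satisfies*
$$A(\eta+k\xi)=R_p\eta+k\zeta .$$

*(b) Let $S$ be an $H$-differential of $g$ at $p$. For each $k\in K_p$ and $M\in S$, choose any linear map $A_{k,M}$ of $V$ that equals $R_p$ on $W_p$ and $kMk^{-1}$ on $kE$. These maps form an $H$-differential of $G$ at $p$.*

*(c) If $T$ is an $H$-differential of $G$ at $p$, then $\{\Pi_EA|_E\mid A\in T\}$ is an $H$-differential of $g$ at $p$.*

*Proof* The equivalence and part (a) follow from Lemma 2.1(b) and Proposition 3.1(c).

In (b), the maps $A_{k,M}$ exist because $W_p\perp kE$. Given $(\xi,\zeta)\in\Gamma_g(p)$, choose $M\in S$ with $M\xi=\zeta$. Then $A_{k,M}$ satisfies the equation in (a).

For (c), apply (a) with $\eta=0$ and $k=I$. □

For circular cone functions, define the *least dimension*
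$$\delta(x):=\inf\{\dim T\mid T\text{ is an $H$-differential of }f^{\mathcal L_\theta}\text{ at }x\}.$$

**Corollary 4.1** *Let $T_i$ be an $H$-differential of $f$ at $\lambda_i$, $i=1,2$. For each $a\in T_1\times T_2$ and each $w\in\mathbb S$ with $x_2=\|x_2\|w$, choose a matrix $A(a,w)$ such that*
$$A(a,w)\,u^{(i)}(w)=a_i\,u^{(i)}(w),\qquad i=1,2.$$

*(a) If $x_2=0$, every such choice gives an $H$-differential of $f^{\mathcal L_\theta}$ at $x$.*

*(b) If $x_2\ne0$, the same is true provided that $A(a,w)=f[\lambda_1,\lambda_2]I$ on $\{u^{(1)}(w),u^{(2)}(w)\}^\perp$. Moreover, $\delta(x)$ equals the corresponding infimum for the planar map $(t_1,t_2)\mapsto(f(t_1),f(t_2))$ at $(\lambda_1,\lambda_2)$, and $\delta(x)\le2$.*

*Proof* Passing to a subsequence twice shows that the matrices $\operatorname{diag}(a_1,a_2)$ form an $H$-differential of $g$, in the basis $u^{(1)}(w_0),u^{(2)}(w_0)$. We apply Theorem 4.1(b) in two cases.

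**Case 1** $x_2=0$. Here $W_p=\{0\}$ and $K_p=K$, which gives (a).

**Case 2** $x_2\ne0$. Here $W_p=E^\perp$, $R_p=f[\lambda_1,\lambda_2]I$, and $K_p$ acts trivially on $E$. This gives the first claim of (b) and the bound $\delta(x)\le2$. The affine maps $M\mapsto M\oplus R_p$ and $A\mapsto\Pi_EA|_E$ carry $H$-differentials to $H$-differentials and do not increase dimension. Near $p$, the map $g$ is linearly conjugate to the planar map, so the two infima agree. □

The set in [16, (21)] is the one in part (b). The two sets proposed on the axis, [16, (20)] and [16, (30)], are instances of part (a). On the orthogonal complement of $u^{(1)}(w)$ and $u^{(2)}(w)$, the first uses $(c^2a_1+s^2a_2)I$ and the second uses $0$.

## 5 Dimension of $H$-differentials

Off the axis we have $\delta(x)\le2$ by Corollary 4.1, so we turn to points $x=(x_1,0)$. Throughout this section $f$ is calm at $x_1$, which means that
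$$q(t):=\frac{f(x_1+t)-f(x_1)}{t}$$
is bounded near $0$. Let $J$ be the set of pairs $(a_1,a_2)$ with $a_1\ne a_2$ for which there are nonzero sequences $r_1^j<r_2^j$ such that
$$r_1^j\to0,\qquad r_2^j/r_1^j\to1,\qquad q(r_i^j)\to a_i\quad(i=1,2).$$
Thus $J=\emptyset$ says that $q$ is slowly oscillating at $0$, in the sense of Tauberian theory [1]. This is the case whenever both one-sided derivatives of $f$ exist at $x_1$. We shall also use the slow variation condition
$$q(\gamma t)-q(t)\to0\quad\text{as }t\to0,\quad\text{for every }\gamma\ne0.\tag{5}$$

**Theorem 5.1** *Let $n\ge3$ and $x=(x_1,0)$, and let $f$ be calm at $x_1$.*

*(a) If $f$ is differentiable at $x_1$, then $\delta(x)=0$.*

*(b) Suppose that $J=\emptyset$ and that $f$ is not differentiable at $x_1$. If both one-sided derivatives exist at $x_1$, or if (5) holds, then $\delta(x)=1$.*

*(c) In all other cases with $J=\emptyset$, we have $\delta(x)=2$.*

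*(d) Suppose that $J\ne\emptyset$. If $n\ge4$, then $\delta(x)=n-2+\dim J$. If $f$ is continuous near $x_1$, then $\delta(x)=n$ for every $n\ge3$.*

*In each of these cases the infimum is attained.*

The proof needs four lemmas. We use the following standard facts [13, Chapters 7 and 8].

- Locally Lipschitz maps preserve $\mathcal H^\gamma$-null sets and do not increase dimension.
- For a nonempty Borel set $J\subseteq\mathbb R^2$, we have $\dim(J\times\mathbb S)=\dim J+n-2$.
- If $\mathcal H^2(T)=0$ and $\omega:T\to\mathbb R$ is Lipschitz, then $\mathcal H^1(\omega^{-1}(\beta))=0$ for almost every $\beta$. This is a case of Eilenberg's inequality.

Replacing $f$ by $f(x_1+\cdot)-f(x_1)$, we may assume that $x=0$ and $f(0)=0$. Write $\Gamma$ for $\Gamma_{f^{\mathcal L_\theta}}(0)$. By (3), $\Gamma$ consists of the pairs
$$d=\big(s^2\xi_1+c^2\xi_2,\ sc(\xi_2-\xi_1)w\big),\qquad v=\big(s^2\zeta_1+c^2\zeta_2,\ sc(\zeta_2-\zeta_1)w\big),\tag{6}$$
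where $w\in\mathbb S$ is arbitrary and
$$(\xi_i,\zeta_i)=\lim_{j\to\infty}t_j^{-1}\big(r_i^j,f(r_i^j)\big),\qquad r_1^j\le r_2^j,\quad t_j\downarrow0 .$$
By Lemma 2.1(b), $T$ is an $H$-differential exactly when each pair (6) satisfies $v=Ad$ for some $A\in T$.

For $i=1,\dots,n$ and $r,\beta\in\mathbb R$, define the matrix $B_i(r,\beta)$ by
$$B_i(r,\beta)\,d:=(r\langle e_i,d\rangle,\ \beta d_2).$$

**Lemma 5.1** *The set*
$$T^*:=\{B_i(r,\beta)\mid 1\le i\le n,\ r,\beta\in\mathbb R\}\ \cup\ \big\{\big(a_1u^{(1)}(w)+a_2u^{(2)}(w)\big)e^T\mid a\in J,\ w\in\mathbb S\big\}$$
*is an $H$-differential. If $J=\emptyset$, then $\dim T^*=2$. If $J\ne\emptyset$, then*
$$n-2+\dim J\le\delta(0)\le\dim T^*=\max\{2,\ n-2+\dim J\}.$$

*Proof* Take a pair (6) with $d\ne0$. If $v_2=\beta d_2$ for some $\beta$, choose $i$ with $\langle e_i,d\rangle\ne0$. Then $v=B_i(r,\beta)d$ for a suitable $r$. Otherwise $\xi_1=\xi_2=d_1\ne0$ and $\zeta_1\ne\zeta_2$. In that case $a:=\zeta/d_1$ lies in $J$, and the matrix of the second family with parameters $(a,w)$ maps $d$ to $v$. Hence $T^*$ is an $H$-differential.

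The map $(a,w)\mapsto a_1u^{(1)}(w)+a_2u^{(2)}(w)$ is a local diffeomorphism where $a_1\ne a_2$. So if $J\ne\emptyset$, the image $Y$ of $J\times\mathbb S$ has dimension $n-2+\dim J$. This gives the value of $\dim T^*$.

For the lower bound, let $a\in J$. We may assume that its defining sequences have a constant sign $\epsilon$. Taking $t_j=|r_1^j|$ in (6), we find that $(\epsilon e,\epsilon y)\in\Gamma$ for $y=a_1u^{(1)}(w)+a_2u^{(2)}(w)$ and every $w$. Thus every $H$-differential $T$ satisfies $Te\supseteq Y$. □

The remaining lower bounds depend on the planar set
$$\Sigma:=\{(\alpha,\beta)\mid(d,\operatorname{diag}(\alpha,\beta I)d)\in\Gamma\text{ for some $d$ with }d_1\ne0,\ d_2\ne0\}$$
and on its sections $\Sigma_\beta:=\{\alpha\mid(\alpha,\beta)\in\Sigma\}$. The set $\Sigma$ is $\sigma$-compact, being a continuous image of a relatively open subset of $\Gamma$.

**Lemma 5.2** *Let $T$ be an $H$-differential of $f^{\mathcal L_\theta}$ at $0$.*

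*(a) If $\Gamma$ contains a pair with $d_1=0$ and $v_1\ne0$, then $\mathcal H^1(T)>0$.*

*(b) If $\mathcal H^2(T)=0$, then $\Sigma$ has area zero.*

*(c) If $\mathcal H^2(T)=0$, $n\ge4$ and $\|A\|\le N$ for all $A\in T$, then $\Sigma_\beta\subseteq[-N,N]$ for almost every $\beta$.*

*Proof* Split each matrix into blocks $A_{11},A_{12},A_{21},A_{22}$ according to $\mathbb R\times\mathbb R^{n-1}$. Given real numbers $(\rho,\sigma,\beta)$, say that $A$ *covers* $w\in\mathbb S$ if $A(\rho,w)=(\sigma,\beta w)$. We first prove the following.

*Claim.* If $\mathcal H^1(T')=0$ and $A_{11}\rho\ne\sigma$ for all $A\in T'$, then the points covered by members of $T'$ form a null set of $\mathbb S$.

Indeed, if $A$ covers $w$, then $\langle y,w\rangle=1$ for $y=A_{12}^T/(\sigma-A_{11}\rho)$. As $A$ runs through $T'$, these vectors $y$ form an $\mathcal H^1$-null set $Y'$. If $\|y\|<1$, there is no solution $w$. If $\|y\|=1$, then $w=y$, and these points form a null set because $\mathbb S$ has dimension at least one.

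Now fix an integer $l$, and consider the part of $Y'$ where $1+1/l\le\|y\|\le l$. A subset of this part that has diameter at most $\varepsilon$ and contains $y_0$ accounts only for points of the band $|\langle y_0,w\rangle-1|\le\varepsilon$. This band has measure at most $C_l\,\varepsilon$, where $C_l$ depends only on $l$ and $n$. The part in question is a countable union of such subsets with arbitrarily small total diameter, so it accounts for a null set. Taking the union over $l$ proves the claim.

(a) By calmness $d_2\ne0$, so we may scale the pair to have $\|d_2\|=1$. By (6), $v_2=\beta d_2$ for some $\beta$, and $T$ covers every $w\in\mathbb S$ for the triple $(0,v_1,\beta)$. The claim excludes $\mathcal H^1(T)=0$.

(b) Let $T_\beta$ be the set of $A\in T$ for which $\beta$ is an eigenvalue of $A_{22}$. A real root of multiplicity $j$ of the characteristic polynomial is a simple root of its $(j-1)$-th derivative. By the implicit function theorem, there are therefore countably many Lipschitz functions $\omega_l$, each defined on a ball of matrices, such that every real eigenvalue of $A_{22}$ is one of the values $\omega_l(A)$. Eilenberg's inequality gives $\mathcal H^1(T_\beta)=0$ for almost every $\beta$. Fix such a $\beta$.

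For each $\alpha\in\Sigma_\beta$ there is $\rho\ne0$ such that $T$ covers every $w$ for the triple $(\rho,\alpha\rho,\beta)$. If $A\in T\setminus T_\beta$ covers $w$, then
$$w=\rho z,\qquad\alpha=A_{11}+A_{12}z,\qquad\text{where } z:=(\beta I-A_{22})^{-1}A_{21}.$$
Hence $(\alpha,w)$ belongs to
$$Z:=\{(A_{11}+A_{12}z,\ \pm z/\|z\|)\mid A\in T\setminus T_\beta,\ z\ne0\}.$$
This set does not depend on $\alpha$ or $\rho$. It is the union of two locally Lipschitz images of a subset of $T$, so $\mathcal H^2(Z)=0$. Since $\mathbb R\times\mathbb S$ has dimension $n-1\ge2$, the section $Z_\alpha\subseteq\mathbb S$ is null for almost every $\alpha$.

If $\alpha\in\Sigma_\beta$ and $Z_\alpha$ is null, then $T_\beta$ covers almost every $w$. By the claim,
$$\alpha\in\{A_{11}\mid A\in T_\beta\}.\tag{7}$$
The set in (7) is null because $\mathcal H^1(T_\beta)=0$. Thus $\Sigma_\beta$ is null, and Fubini's theorem gives (b).

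(c) If $n\ge4$, the projection of $Z$ onto $\mathbb S$ is null, since it is $\mathcal H^2$-null. Then every section $Z_\alpha$ is null, and (7) holds for every $\alpha\in\Sigma_\beta$. □

Put $f_t(\xi):=f(t\xi)/t$. A *blow-up* is a locally uniform limit of $f_{t_j}$ with $t_j\downarrow0$.

**Lemma 5.3** *Suppose that $J=\emptyset$.*

*(a) Every sequence $t_j\downarrow0$ has a subsequence that defines a blow-up. Every blow-up $\phi$ is continuous, and $\phi(0)=0$.*

*(b) The cone $\Gamma$ consists of the pairs (6) with $\xi_1\le\xi_2$ and $\zeta_i=\phi(\xi_i)$, where $\phi$ runs through the blow-ups.*

*(c) The set $P$ of all pairs $(-\phi(-1),\phi(1))$ is compact and connected. It is a single point if and only if both one-sided derivatives of $f$ exist at $0$.*

*(d) Condition (5) holds if and only if all blow-ups are linear.*

*Proof* Since $q$ is bounded and $J=\emptyset$, we have $q(r_j')-q(r_j)\to0$ whenever $r_j\to0$ and $r_j'/r_j\to1$. Also, $f_t(\xi)=\xi q(t\xi)$ for $\xi\neq0$. Therefore $f_{t_j}(\xi_j)-f_{t_j}(\xi_j')\to0$ whenever $t_j\downarrow0$ and $\xi_j,\xi_j'$ have a common finite limit. If that limit is $0$, this follows from boundedness of $q$.

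So on each bounded interval the functions $f_t$ are bounded and asymptotically equicontinuous as $t\downarrow0$. The diagonal argument of the Arzelà–Ascoli theorem gives (a), and (b) follows from (a).

By (a), $P$ is the cluster set of $(q(-t),q(t))$ as $t\downarrow0$. By the first sentence of the proof, it is also the cluster set of the sequence $(q(-1/j),q(1/j))$. This sequence is bounded and its consecutive differences tend to zero, so its cluster set is compact and connected. This proves (c).

Finally, (d) follows from (a) and the identity $\phi(\gamma)/\gamma=\lim q(\gamma t_j)$. □

By Lemma 5.3(b), if $J=\emptyset$, then $\Sigma$ consists of the pairs
$$\alpha=\frac{s^2\phi(\xi_1)+c^2\phi(\xi_2)}{s^2\xi_1+c^2\xi_2},\qquad\beta=\phi[\xi_1,\xi_2],\tag{8}$$
where $\phi$ is a blow-up, $\xi_1<\xi_2$ and $s^2\xi_1+c^2\xi_2\ne0$.

We record these pairs for a blow-up that has slope $a_-$ on $(-\infty,0]$ and slope $a_+\ne a_-$ on $[0,\infty)$. Put $a=(a_-,a_+)$ and $\beta_a:=c^2a_-+s^2a_+$. For $(\xi_1,\xi_2)=(\tau-1,\tau)$ with $0\le\tau\le1$, formula (6) gives
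$$d_1=\tau-s^2,\qquad v_1=a_-d_1+c^2\tau(a_+-a_-),\qquad v_2=\beta d_2,\qquad\beta=a_-+\tau(a_+-a_-).\tag{9}$$
Since $\beta-\beta_a=(a_+-a_-)d_1$, for $\tau\ne s^2$ we get
$$\alpha=\frac{v_1}{d_1}=\chi_a(\beta):=s^2a_-+c^2a_++\frac{s^2c^2(a_+-a_-)^2}{\beta-\beta_a}.\tag{10}$$
Thus $\chi_a(\beta)\in\Sigma_\beta$ for every $\beta\ne\beta_a$ between $a_-$ and $a_+$. Note also that $\chi_a(a_\pm)=a_\pm$.

**Lemma 5.4** *Suppose that $J=\emptyset$, that $P$ has more than one point, and that some blow-up is not linear. Then $\Sigma$ has positive area.*

*Proof* We consider two cases.

**Case 1** Some blow-up $\phi$ is not positively homogeneous. Replacing $\phi$ by $-\phi(-\,\cdot)$ and exchanging $s$ with $c$ leaves the set of pairs (8) unchanged. Replacing $\phi$ by $-\phi$ changes only its sign. We may therefore assume that there are $0<t_1<t_2$ with $\phi(t_1)/t_1>\phi(t_2)/t_2$.

Fix $\alpha$ strictly between these two quotients, and put $\psi(t):=\phi(t)-\alpha t$. Then $\psi(0)=0$ and $\psi(t_1)>0>\psi(t_2)$. Let $(l,l')$ be the component of $\{\psi>0\}$ that contains $t_1$. Then $l\ge0$ and $\psi(l)=0$. For $\kappa>0$, consider the continuous function
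$$h(t):=s^2\psi(t)+c^2\psi\big(t+\kappa\psi(t)\big),\qquad l<t<l'.$$
If $t$ is close to $l$, then $t+\kappa\psi(t)\in(l,l')$, and so $h(t)>0$.

On the other hand, for all large $\kappa$ we have
$$t_1+\kappa\psi(t_1)>t_2\qquad\text{and}\qquad s^2t_2/\kappa+c^2\psi(t_2)<0 .$$
By the first inequality, some $t\in(l,t_1)$ satisfies $t+\kappa\psi(t)=t_2$. At this point $\psi(t)<t_2/\kappa$, so $h(t)<0$ by the second inequality.

Hence $h$ has a zero $\xi_1\in(l,l')$. Put $\xi_2:=\xi_1+\kappa\psi(\xi_1)$, so that $0<\xi_1<\xi_2$. The equation $h(\xi_1)=0$ says that the first quotient in (8) equals $\alpha$. It also gives $\psi(\xi_2)-\psi(\xi_1)=-\psi(\xi_1)/c^2$, whence
$$\beta=\alpha+\psi[\xi_1,\xi_2]=\alpha-\frac1{\kappa c^2}.$$
As $\kappa$ varies, these values fill an interval. This holds for every $\alpha$ in an interval, so $\Sigma$ has positive area.

**Case 2** All blow-ups are positively homogeneous. Then each $a\in P$ is the pair of slopes of a blow-up, and some $a^0\in P$ has $a^0_-\ne a^0_+$. Choose a nondegenerate interval $\Lambda$ and a neighborhood $U$ of $a^0$ such that, for all $a\in U$, the sign of $a_+-a_-$ is the same and $\Lambda$ lies strictly between $a_-$ and $\beta_a$.

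In a compact connected metric space with more than one point, every nonempty open set contains a connected subset with more than one point [14, Chapter V]. Let $P_0\subseteq P\cap U$ be such a subset. For $\beta\in\Lambda$, the set $\{\chi_a(\beta)\mid a\in P_0\}$ is a connected subset of $\Sigma_\beta$.

The pole and the residue of $\chi_a$ determine $\beta_a$ and $|a_+-a_-|$, and hence they determine $a\in U$. Two distinct points of $P_0$ therefore give distinct rational functions, which agree at only finitely many $\beta$. So $\Sigma_\beta$ contains a nondegenerate interval for all but finitely many $\beta\in\Lambda$, and $\Sigma$ has positive area. □

*Proof of Theorem 5.1* (a) The only blow-up is $\xi\mapsto f'(0)\xi$. By Lemma 5.3(b), $\{f'(0)I\}$ is an $H$-differential.

(b) **Case 1** The one-sided derivatives $a_-\ne a_+$ exist. The only blow-up is then the one used in (9). We claim that
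$$\{\operatorname{diag}(\chi_a(\beta),\beta I)\mid\beta\ne\beta_a,\ \min a_\pm\le\beta\le\max a_\pm\}\ \cup\ \{B_i(r,\beta_a)\mid 1\le i\le n,\ r\in\mathbb R\}$$
is an $H$-differential. If $\xi_1\ge0$ or $\xi_2\le0$ in (6), then $v=a_\pm d$, and $a_\pm I$ belongs to the first family. Otherwise we scale the pair to the form (9). For $\tau\ne s^2$ the first family applies, by (10). For $\tau=s^2$ we have $v_2=\beta_ad_2$ and $d\ne0$, so the second family applies.

This $H$-differential has dimension $1$. For $\tau=s^2$, formula (9) gives $d_1=0$ and $v_1\ne0$. Hence $\delta(0)\ge1$ by Lemma 5.2(a).

**Case 2** Condition (5) holds. By Lemma 5.3, the blow-ups are the maps $\xi\mapsto a\xi$ with $a$ in a compact interval $Q$. This interval is nondegenerate because $f$ is not differentiable at $0$. So $\Gamma=\{(d,ad)\mid d\in\mathbb R^n,\ a\in Q\}$, and $\{aI\mid a\in Q\}$ is an $H$-differential of dimension $1$. Every $H$-differential $T$ satisfies $\{e^TAe\mid A\in T\}\supseteq Q$, so $\delta(0)=1$.

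(c) By Lemma 5.3(c) and (d), the hypotheses of Lemma 5.4 hold. Lemma 5.2(b) then shows that every $H$-differential has positive $\mathcal H^2$-measure. The set $T^*$ of Lemma 5.1 has dimension $2$.

(d) For $n\ge4$, the bounds in Lemma 5.1 coincide. Now let $f$ be continuous near $0$, and let $(a_1,a_2)\in J$. Take $b_1$ strictly between $a_1$ and $a_2$, and $b_2$ strictly between $b_1$ and $a_2$. For large $j$, the function $q$ is continuous on $[r_1^j,r_2^j]$, so it takes the values $b_1$ and $b_2$ there in this order. Hence $(b_1,b_2)\in J$. Thus $J$ contains an open triangle, and Lemma 5.1 gives $\delta(0)=\dim T^*=n$. □

**Remark 5.1** The set in [16, (20)] is a smooth image of $T_f\times T_f\times\mathbb S$, where $T_f$ is an $H$-differential of $f$ at $x_1$. Its members satisfy $Ae=a_1u^{(1)}(w)+a_2u^{(2)}(w)$. Its dimension is therefore at least $n-2$ if $T_f$ has two points, and it is $n$ if $T_f$ contains an interval. Every $T_f$ contains the cluster values of $q$ at $0$. Taking $T_f$ to be the set of these values gives the middle column of the table in Section 1. The four rows fall under the two cases of (b), under (c), and under (d), respectively.

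**Remark 5.2** For $n\ge4$, every value in $[n-2,n]$ occurs. Let $Q\subset\mathbb R$ be compact with at least two points, and choose $q$ with values in $Q$ and with graph dense in $\mathbb R\times Q$. Then $J$ is $Q\times Q$ without its diagonal. Two-point sets, self-similar Cantor sets and intervals give all values of $\dim J$ in $[0,2]$. Hence the set of possible values of $\delta(x)$ on the axis is exactly $\{0,1,2\}\cup[n-2,n]$.

The optimal set in Case 1 of (b) is unbounded. The next result shows that for $n\ge4$ this cannot be avoided.

**Theorem 5.2** *Let $n\ge3$ and $x=(x_1,0)$, and let $f$ be Lipschitz near $x_1$ with constant $L$. Then $J=\emptyset$, and*
$$\{B_i(r,\beta)\mid1\le i\le n,\ |r|\le\sqrt n\,L,\ |\beta|\le L\}\tag{11}$$
*is a compact $H$-differential of $f^{\mathcal L_\theta}$ at $x$. If $f$ has two distinct one-sided derivatives at $x_1$, the least dimension of a bounded $H$-differential is $\min\{2,n-2\}$. Otherwise it is $\delta(x)$.*

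*Proof* For small nonzero $r,r'$ we have $|q(r')-q(r)|\le2L|r'/r-1|$, so $J=\emptyset$. Every pair (6) satisfies $\|v\|\le L\|d\|$ and $|\zeta_2-\zeta_1|\le L(\xi_2-\xi_1)$. Hence $v_2=\beta d_2$ with $|\beta|\le L$. Choosing $i$ with $|\langle e_i,d\rangle|\ge\|d\|/\sqrt n$, we obtain $v=B_i(r,\beta)d$ with $|r|\le\sqrt n\,L$. So (11) is an $H$-differential.

In part (a) and in Case 2 of part (b) of Theorem 5.1, the optimal sets found above are compact. In part (c), the set (11) is optimal. It remains to treat distinct one-sided derivatives $a_\pm$.

If $n=3$, the set in [16, (20)] with $T_f=\{a_-,a_+\}$ is compact and has dimension $1=\delta(x)$. Let $n\ge4$. The pole $\beta_a$ of $\chi_a$ lies strictly between $a_-$ and $a_+$. So for each $N$ there is an interval of $\beta$ on which $\chi_a(\beta)\in\Sigma_\beta\setminus[-N,N]$. By Lemma 5.2(c), every bounded $H$-differential has positive $\mathcal H^2$-measure, and (11) is optimal. □

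## 6 Final remarks

We have computed the calmness modulus of circular cone functions, characterized their $H$-differentials, and found the least dimension on the axis in the cases listed in Theorem 5.1.

Least dimension and least norm can conflict. Take $f(t)=|t|$, $\theta=45^\circ$ and $x=0$, where the calmness modulus is $1$. For each $w\in\mathbb S$, an $H$-differential must contain a matrix with $A(0,w)=e$. If $\|A\|\le1$, its first row must be $(0,w^T)$. So every $H$-differential inside the unit ball has dimension at least $n-2$, which is the dimension of the set in [16]. With the bound $\sqrt n$ on the first row, as in (11), dimension two is enough.

The following questions remain open.

1. Suppose that $n=3$, $J\ne\emptyset$ and $\dim J<1$, which forces $f$ to have discontinuities arbitrarily close to $x_1$. Lemma 5.1 gives only $1+\dim J\le\delta(x)\le2$. What is the exact value?

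2. Off the axis, Corollary 4.1 reduces $\delta(x)$ to a planar problem and bounds it by $2$. Is there a closed formula in terms of $f$?

3. Theorems 3.1 and 4.1 hold in any rank, but Section 5 treats only circular cones. What is the least dimension of an $H$-differential of the projection onto the positive semidefinite cone at the origin?
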